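# A Short Proof of the Consistency of Data-driven Histogram Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorems of Lugosi and Nobel on the almost sure consistency of histogram density estimates and classification rules based on data-dependent partitions. The hypotheses and conclusions are unchanged.

The Vapnik-Chervonenkis inequality, on which the original proof depends, is not assumed. A sharper bound is obtained by multiplying out one product of $n$ factors, with no second sample, no random signs, and no appeal to Hoeffding's inequality. Each theorem then follows by comparing the histogram with a single piecewise constant function.

*Key Words:* Data-dependent partitions, histogram density estimation, histogram classification, Vapnik-Chervonenkis inequality.

## 1 Introduction

When the cells of a histogram are chosen from the data, the same observations determine both the cells and the frequencies within them, and the ordinary law of large numbers no longer applies. Consistency was first obtained under restrictions on the shape or occupancy of the cells, as in Gordon and Olshen (1978), Breiman, Friedman, Olshen and Stone (1984), and Zhao, Krishnaiah and Chen (1990). Lugosi and Nobel (1996) showed that three conditions are enough, for density estimation and classification alike: there are $o(n)$ cells, the available partitions divide $n$ points in $e^{o(n)}$ ways, and the cells shrink. A textbook account for classification appears in Devroye, Györfi and Lugosi (1996, Chapter 21), and one for regression in Györfi, Kohler, Krzyżak and Walk (2002, Chapter 13). Angelim and Leite (2026) adapt the results to conditional densities.

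The existing proofs have two parts. The first is a uniform law of large numbers, drawn from the inequality of Vapnik and Chervonenkis (1971) or one of its relatives, and so ultimately from a symmetrization argument. The second is an approximation argument. For this, Lugosi and Nobel split the error into four terms and estimate a double integral over each cell.

This paper simplifies both parts. The main step is a direct proof of the uniform law. If $Z_1,\ldots,Z_n$ are independent with distribution $\nu$, then every term in the expansion of

$$\prod_{i=1}^n\big(1-t+t\,\nu(C)+t\,I\{Z_i\notin C\}\big)$$

is a multiple of a conditional probability that $C$ cuts a given pattern out of part of the sample. Replacing "$C$" by "some set in the class" gives a bound that is free of $C$, and whose expectation counts patterns. To our knowledge this argument is new.

Beyond basic integration, we use only Markov's inequality, the Borel-Cantelli lemma, the density in $L_1$ of compactly supported continuous functions, and the inner regularity of Borel probability measures on $\mathbb{R}^d$.

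The uniform law is proved in Section 2, and Section 3 fixes the notation for partitioning schemes. Density estimation is treated in Section 4 and classification in Section 5. Section 6 compares the argument with earlier ones.

## 2 A Vapnik-Chervonenkis Inequality without Symmetrization

Let $Z_1,Z_2,\ldots$ be i.i.d. with distribution $\nu$ on a measurable space $\mathcal{X}$, and let $\nu_n$ be the empirical distribution of the first $n$ of them. For a nonempty class $\mathcal{C}$ of measurable sets, the *shatter coefficient* $S_n(\mathcal{C})$ is the maximum, over $z_1,\ldots,z_n\in\mathcal{X}$, of the number of distinct index sets $\{i:z_i\in C\}$ with $C\in\mathcal{C}$.

All partitions of $\mathbb{R}^d$ considered here have finitely many cells, each a Borel set. For a family $\mathcal{A}$ of partitions, let $m(\mathcal{A})$ be the supremum of the number of cells. Let $\Delta_n^*(\mathcal{A})$ be the maximum, over $x_1,\ldots,x_n\in\mathbb{R}^d$, of the number of unordered partitions that members of $\mathcal{A}$ induce on $\{x_1,\ldots,x_n\}$.

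In our applications $\mathcal{X}=\mathbb{R}^d\times\{1,\ldots,M\}$, which is identified with $\mathbb{R}^d$ when $M=1$. Let $\mathcal{C}(\mathcal{A})$ consist of all unions of sets $A\times\{k\}$ in which the cells $A$ come from a single partition in $\mathcal{A}$. This class is closed under complements. The points that such a union picks out of $(x_1,y_1),\ldots,(x_n,y_n)$ are determined by the induced partition of the $x_i$, together with a yes-or-no choice for each pair of a block and a label. Hence

$$S_n(\mathcal{C}(\mathcal{A}))\le 2^{M m(\mathcal{A})}\,\Delta_n^*(\mathcal{A}). \tag{1}$$

The passage to unions of cells is taken from Lugosi and Nobel (1996), who credit it to Andrew Barron.

**Remark:** Every class $\mathcal{C}$ below is assumed to have a countable subclass $\mathcal{C}_0$ such that each indicator from $\mathcal{C}$ is the pointwise limit of a sequence of indicators from $\mathcal{C}_0$. For $\mathcal{C}(\mathcal{A})$ this follows from the standing measurability convention of Lugosi and Nobel, which we adopt. They require the same property of the maps $\phi:\mathbb{R}^d\to\{1,\ldots,m(\mathcal{A})\}$ that number the cells of partitions in $\mathcal{A}$, and the members of $\mathcal{C}(\mathcal{A})$ are the sets $\{(x,k):(\phi(x),k)\in T\}$, where $T$ has finitely many possible values.

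**Lemma 1** *For $0<t<1$ define*

$$W(C)=\prod_{i=1}^n\Big(1+t\big(\nu(C)-I\{Z_i\in C\}\big)\Big).$$

*Then*

$$\mathbb{E}\sup_{C\in\mathcal{C}}W(C)\le S_n(\mathcal{C}). \tag{2}$$

*Consequently, for every $\epsilon>0$,*

$$\mathbb{P}\Big\{\sup_{C\in\mathcal{C}}\big(\nu(C)-\nu_n(C)\big)>\epsilon\Big\}\le S_n(\mathcal{C})\,e^{-n\epsilon^2/4}. \tag{3}$$

**Proof:** By dominated convergence, neither supremum changes when $\mathcal{C}$ is replaced by $\mathcal{C}_0$, so we may take $\mathcal{C}$ to be countable. For $J\subseteq K\subseteq\{1,\ldots,n\}$ define the event

$$E_{J,K}=\big\{\text{some } C\in\mathcal{C}\text{ satisfies }\{i\in K:Z_i\in C\}=J\big\}.$$

For each $K$, at most $S_n(\mathcal{C})$ of these events can occur together, so $\sum_{J\subseteq K}\mathbb{P}(E_{J,K})\le S_n(\mathcal{C})$. Put $w_K=t^{|K|}(1-t)^{n-|K|}$, and note that $\sum_K w_K=1$.

Write the $i$-th factor of $W(C)$ as $(1-t)+t\,\nu(C)+t\,I\{Z_i\notin C\}$ and multiply out:

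$$W(C)=\sum_K w_K\sum_{J\subseteq K}\ \nu(C)^{|J|}\prod_{i\in K\setminus J}I\{Z_i\notin C\}.$$

By independence, the inner summand is the conditional probability, given $(Z_i)_{i\in K\setminus J}$, that $\{i\in K:Z_i\in C\}=J$. This event is contained in $E_{J,K}$. Therefore, with probability one, for all $C\in\mathcal{C}$,

$$W(C)\le\sum_K w_K\sum_{J\subseteq K}\mathbb{P}\big(E_{J,K}\,\big|\,(Z_i)_{i\in K\setminus J}\big).$$

The right side does not depend on $C$, and its expectation is $\sum_K w_K\sum_{J\subseteq K}\mathbb{P}(E_{J,K})\le S_n(\mathcal{C})$. This proves (2).

For (3) we may assume that $\epsilon<1$. Take $t=\epsilon/2$. Since $1+u\ge e^{u-u^2}$ for $|u|\le1/2$, any set $C$ with $\nu(C)-\nu_n(C)>\epsilon$ has

$$W(C)\ge e^{nt\epsilon-nt^2}=e^{n\epsilon^2/4}.$$

Now apply Markov's inequality and (2). □

**Remark:** The observations $Z_i$ with $i\in J$ do not appear in the term indexed by $(J,K)$. They are therefore free to play the role of fresh points falling in $C$, which is why no second sample is needed.

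**Corollary 1** *Let $\mathcal{A}_1,\mathcal{A}_2,\ldots$ be partition families such that*

(a) $n^{-1}m(\mathcal{A}_n)\to0$, *and*

(b) $n^{-1}\log\Delta_n^*(\mathcal{A}_n)\to0$.

*Then, with probability one,*

$$D_n:=\sup_{C\in\mathcal{C}(\mathcal{A}_n)}|\nu(C)-\nu_n(C)|\to0. \tag{4}$$

**Proof:** The absolute value may be dropped, because the class is closed under complements. For fixed $\epsilon>0$, inequalities (1) and (3) then give $\mathbb{P}\{D_n>\epsilon\}\le e^{o(n)-n\epsilon^2/4}$. These probabilities are summable, and the Borel-Cantelli lemma applies. □

## 3 Partitioning Schemes

A *partitioning scheme* specifies, for each $n$, a rule that turns any $(z_1,\ldots,z_n)\in\mathcal{X}^n$ into a partition of $\mathbb{R}^d$. The rule may use the labels as well as the vectors. From now on $\mathcal{A}_n$ is the non-random family of all partitions that the $n$-th rule can produce, and $D_n$ is defined by (4).

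We write $\pi_n$ for the partition produced from $Z_1,\ldots,Z_n$, and $\pi_n[x]$ for its cell containing $x$. The Euclidean diameter of a set $A$ is denoted by $\mathrm{diam}(A)$, with $\mathrm{diam}(\emptyset)=0$.

Corollary 1 is the only probabilistic fact needed below. The remaining inequalities hold for each realization of the sample, so the comparison functions in them may depend on the sample in any way.

## 4 Histogram Density Estimates

Take $M=1$. The observations are i.i.d. vectors $X_i\in\mathbb{R}^d$ with distribution $\mu$ and density $f$, and $\mu_n$ is their empirical distribution. Integrals are with respect to Lebesgue measure $\lambda$. On a cell $A\in\pi_n$ the histogram estimate is

$$f_n=\begin{cases}\mu_n(A)/\lambda(A)&\text{if }0<\lambda(A)<\infty,\\ 0&\text{otherwise.}\end{cases}$$

Its value on cells of measure zero has no effect on the $L_1$ error. Note that $\int f_n\le1$.

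The following proposition shows that it is enough to find one good piecewise constant approximation of $f$. Testing an $L_1$ distance on the set where one function exceeds another is an idea of Scheffé (1947). Its combination with uniform deviation bounds is familiar from Yatracos (1985) and Devroye and Lugosi (2001).

**Proposition 1** *If $h$ is integrable and constant on each cell of $\pi_n$, then*

$$\int|f-f_n|\le2\int|f-h|+2D_n.$$

**Proof:** Write $u_+=\max(u,0)$. Let $B$ be the union of the cells of positive Lebesgue measure on which $h>f_n$. On a cell of infinite measure $h=f_n=0$, so no such cell lies in $B$, and $\int_B f_n=\mu_n(B)$. Thus

$$\int(h-f_n)_+=\int_B(h-f)+\mu(B)-\mu_n(B)\le\int(h-f)_++D_n.$$

Since $(f-f_n)_+\le(f-h)_++(h-f_n)_+$, it follows that $\int(f-f_n)_+\le\int|f-h|+D_n$. Finally, $\int|f-f_n|\le2\int(f-f_n)_+$ because $\int f_n\le\int f$. □

**Theorem 1** (Lugosi and Nobel) *Let $\mu$ have a density $f$. Suppose that the partitioning scheme satisfies*

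(a) $n^{-1}m(\mathcal{A}_n)\to0$,

(b) $n^{-1}\log\Delta_n^*(\mathcal{A}_n)\to0$, *and*

(c) *for each $\gamma>0$, $\ \mu\{x:\mathrm{diam}(\pi_n[x])>\gamma\}\to0$ almost surely.*

*Then $\int|f-f_n|\to0$ almost surely.*

**Proof:** Fix $\epsilon>0$, and choose a continuous $g\ge0$ with compact support $F$ such that $\int|f-g|<\epsilon$. Take $\delta>0$ with $\delta\lambda(F)\le\epsilon$, and then $\gamma>0$ such that $|g(x)-g(y)|\le\delta$ whenever $\|x-y\|\le\gamma$. Define

$$h_n(x)=\inf_{y\in\pi_n[x]}g(y),\qquad U_n=\{x:\mathrm{diam}(\pi_n[x])>\gamma\}.$$

The function $h_n$ is constant on cells and satisfies $0\le h_n\le g$. Outside $U_n$ we have $g-h_n\le\delta$, and outside $F$ both functions vanish. Hence

$$\int|f-h_n|\le\epsilon+\delta\lambda(F)+\int_{U_n}g\le3\epsilon+\mu(U_n).$$

By Proposition 1,

$$\int|f-f_n|\le6\epsilon+2\mu(U_n)+2D_n.$$

The last two terms tend to zero almost surely, by (c) and Corollary 1. Let $\epsilon$ decrease to zero along a sequence. □

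**Remark:** The normalized estimate $f_n/\int f_n$ is consistent as well, since its $L_1$ distance from $f_n$ is $1-\int f_n\le\int|f-f_n|$.

## 5 Histogram Classification Rules

Now let $Z_i=(X_i,Y_i)$ be i.i.d. with an arbitrary distribution $\nu$ on $\mathbb{R}^d\times\{1,\ldots,M\}$, and let $\mu$ be the distribution of $X_i$. A decision rule is a Borel map $h:\mathbb{R}^d\to\{1,\ldots,M\}$. Its risk is

$$L(h)=\nu(C_h),\qquad\text{where } C_h=\{(x,y):h(x)\ne y\}.$$

Let $g^*$ be a Bayes rule, so that $L^*=L(g^*)$ is the least possible risk. The histogram rule $g_n$ assigns to each cell of $\pi_n$ the label occurring most often among the observations in that cell, with ties going to the smallest label.

The counterpart of Proposition 1 is the standard bound for empirical risk minimization (cf. Devroye, Györfi and Lugosi (1996, Chapter 8)). Györfi *et al.* (2002, Chapter 13) similarly treat the regression histogram as a least squares estimate.

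**Proposition 2** *If the decision rule $h$ is constant on each cell of $\pi_n$, then*

$$L(g_n)\le L(h)+2D_n.$$

**Proof:** A majority vote makes the fewest training errors in each cell, so $\nu_n(C_{g_n})\le\nu_n(C_h)$. Both sets belong to $\mathcal{C}(\mathcal{A}_n)$, so replacing $\nu_n$ by $\nu$ changes each side by at most $D_n$. □

**Theorem 2** (Lugosi and Nobel) *Suppose that the partitioning scheme satisfies*

(a) $n^{-1}m(\mathcal{A}_n)\to0$,

(b) $n^{-1}\log\Delta_n^*(\mathcal{A}_n)\to0$, *and*

(c) *for each $\gamma>0$ and $\delta\in(0,1)$, almost surely,*

$$\inf_{S:\,\mu(S)\ge1-\delta}\mu\{x:\mathrm{diam}(\pi_n[x]\cap S)>\gamma\}\to0.$$

*Then $L(g_n)\to L^*$ almost surely.*

**Proof:** Fix $\delta\in(0,1)$. By inner regularity there are compact sets $F_k\subseteq\{g^*=k\}$, $k=1,\ldots,M$, whose union $F$ has $\mu(F)\ge1-\delta$. These sets are disjoint, so there is a $\gamma>0$ such that points from different $F_k$ are more than $\gamma$ apart.

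Let $S$ be any set with $\mu(S)\ge1-\delta$. Define a rule $h$ by giving the cell $A\in\pi_n$ the label $k$ if $A\cap S$ meets $F_k$ and no other $F_l$, and the label $1$ if there is no such $k$. If $x\in F\cap S$ and $\mathrm{diam}(\pi_n[x]\cap S)\le\gamma$, then $h(x)=g^*(x)$. Hence

$$L(h)-L^*\le\mu\{h\ne g^*\}\le2\delta+\mu\{x:\mathrm{diam}(\pi_n[x]\cap S)>\gamma\}.$$

Apply Proposition 2 and take the infimum over $S$:

$$0\le L(g_n)-L^*\le2\delta+2D_n+\inf_{S:\,\mu(S)\ge1-\delta}\mu\{x:\mathrm{diam}(\pi_n[x]\cap S)>\gamma\}.$$

The last two terms tend to zero almost surely, by Corollary 1 and (c). Let $\delta$ decrease to zero along a sequence. □

## 6 Relation to Previous Proofs

### 6.1 The uniform law

The usual proof of a bound like (3) introduces an independent copy of the sample, randomizes by signs or permutations, conditions on the observations, and combines a union bound with an exponential inequality. Versions appear in Vapnik and Chervonenkis (1971), Pollard (1984), and Devroye and Lugosi (2001). In Lemma 1, the expansion of $W(C)$ and Markov's inequality replace all of these steps. Csikós and Mustafa (2022) present a different argument without symmetrization, which they describe as folklore. It concerns finite set systems of polynomial growth, and uses Chernoff's bound in an induction over successive subsamples.

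Two features of Lemma 1 have precedents. For a fixed set $C$, the product $W(C)$ is the capital of a gambler making fair bets. Such products are an established source of concentration inequalities; see Waudby-Smith and Ramdas (2024). Events like $E_{J,K}$, in which some member of a class separates one group of sample points from another, underlie Talagrand's (1987) characterization of Glivenko-Cantelli classes. The step contributed here is the termwise comparison of the product with these events.

The shorter argument also gives a better bound. For $M=1$, the sum $\sum_{A\in\pi}|\mu_n(A)-\mu(A)|$ is twice the largest value of $\mu(B)-\mu_n(B)$ over unions $B$ of cells of $\pi$. Thus (1) and (3) yield

$$\mathbb{P}\Big\{\sup_{\pi\in\mathcal{A}}\sum_{A\in\pi}|\mu_n(A)-\mu(A)|>\epsilon\Big\}\le\Delta_n^*(\mathcal{A})\,2^{m(\mathcal{A})}e^{-n\epsilon^2/16}.$$

Lemma 1 of Lugosi and Nobel (1996) has $4\,\Delta_{2n}^*(\mathcal{A})\,2^{m(\mathcal{A})}e^{-n\epsilon^2/32}$ on the right. The present bound involves the growth function at $n$, as condition (b) does, so no passage from $2n$ points to $n$ points is needed.

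### 6.2 The approximation step

Lugosi and Nobel introduce the cell averages of both the target function and a continuous approximation to it, and control the latter with Fubini's theorem. Propositions 1 and 2 allow any convenient piecewise constant comparison function, so neither average is needed. For densities, the cellwise infimum of $g$ is controlled pointwise. For classification, the Bayes rule is approximated directly, without estimating the a posteriori probabilities or using a plug-in inequality.
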